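# Implementing Guarded Successor in Itself

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarded Successor (GS) is a decidable temporal logic whose data values lie in the countable atomless Boolean algebra, for example sentences up to logical equivalence. A GS specification is executed with the help of an oracle that picks the outputs. We ask when the oracle can be dropped, that is, when a specification has a deterministic implementation written in GS. We show that it has one exactly when it has a model that commutes with all automorphisms fixing some finite set of constants. This property is undecidable, already for temporally universal specifications with one input stream, lookback one, and no data quantifiers. If the constants available to the implementation are given in advance, the problem is Ackermann-complete for universal specifications, and one existential conjunct makes it undecidable again. In both settings we classify all Boolean combinations of universal sentences. Finally, we show that synthesis of register transducers, with no bound on their number of registers, from deterministic register automata over $(\mathbb Q,<)$ is undecidable.

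## 1 Introduction

Over bits, every realizable temporal specification has a finite-state implementation, and this implementation can be written down in the specification language. Over infinite data, a specification may require a value that exists but that the language cannot name. We study this gap for Guarded Successor (GS), the temporal logic of Asor [2].

The inputs and outputs of GS are elements of an atomless Boolean algebra (BA). In the intended application they are sentences, possibly of GS itself, whose syntax is hidden: a formula can only combine them with Boolean operations, compare them, and quantify over them. Execution, as described in [2], calls an oracle for satisfying assignments at each point of time. The oracle is not bound by the abstraction. Asked for a consistent sentence strictly stronger than a given one, it might inspect the syntax and add an unused symbol.

Our question is which specifications can be executed without leaving the abstraction. In other words, which GS specifications have an implementation in GS? The question matters for the software-update scenario of [2], where the running program is meant to be written in the same language as its requirements.

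We first describe the answer informally. The longer proofs are collected in the appendix.

### 1.1 Programs

A *program* is a GS formula that determines its outputs uniquely. It may use extra output streams as memory, and it may mention finitely many BA elements as constants.

Write $x_t$ for the input and $y_t$ for the output at time $t$. The specification $0<y_t<1$ has a program, but only one with a constant other than $0,1$. The specification
$$x_t\neq0\rightarrow 0<y_t<x_t$$
is satisfiable because the algebra is atomless, yet it has no program. Indeed, a program can only output Boolean combinations of its constants and the inputs so far, and the first input may be an atom of the finite subalgebra generated by the constants.

Our first result says that this is the only obstacle. If a specification can be met using only such Boolean combinations, even by an uncomputable strategy that remembers the whole past, then it has a program (Theorem 9).

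### 1.2 Counting

The decision procedure of [2] rests on the fact that a tuple of values has only finitely many possible types. A program faces a finer distinction. It can divide a value only along the cuts that its constants and past inputs provide, so what matters is the *number* of known pieces of the value. Union with an input can add a piece, passing to a strictly smaller value uses one up, and assigning $0$ discards them all. These are the operations of a counter with resets.

This leads to the following table, in which $U$ is a sentence $\forall t.\psi$ and $E$ is a sentence $\exists t.\psi$. Theorem 18 extends it to every Boolean combination.

| Specification | Constants given in advance | Any constants allowed |
|---|---|---|
| $E$ | Ackermann-complete | Ackermann-complete |
| $U$ | Ackermann-complete | $\Sigma^0_1$-complete |
| $U\vee E$ | Ackermann-complete | $\Sigma^0_1$-complete |
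| $U\wedge E$, and full GS | $\Sigma^0_1$-complete | $\Sigma^0_1$-complete |

For comparison, satisfiability of $U$ is decidable in elementary time [2].

The closest earlier work concerns games over infinite alphabets. Klin and Łełyk [10] show that orbit-finite parity games are decidable, and give one in which the winner has no finitely supported winning strategy. Our problem amounts to deciding whether such a strategy exists. Synthesis of register transducers is undecidable for nondeterministic and for universal register automata [7]. For deterministic automata it is decidable over equality [7] and over order [6], provided that the specification is *input-driven*, meaning that each output must be held in one of the specification's own registers. Our specifications are deterministic but not input-driven, and Theorem 22 shows that this hypothesis cannot be dropped over $(\mathbb Q,<)$. To our knowledge, implementability over atomless BAs has not been studied before.

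## 2 Finite Subalgebras of the Atomless Boolean Algebra

Throughout, $\mathcal B$ is the countable atomless BA. We write $\cup$, juxtaposition, $'$ and $+$ for join, meet, complement and symmetric difference. The subalgebra generated by a list of elements is denoted by $\langle\cdots\rangle$.

### 2.1 Types and Automorphisms

The *minterms* of $u\in\mathcal B^m$ are the elements $u^\alpha=u_1^{\alpha_1}\cdots u_m^{\alpha_m}$ for $\alpha\in\{0,1\}^m$, where $u_i^1=u_i$ and $u_i^0=u_i'$. The *type* of $u$ is the set $\{\alpha:u^\alpha\ne0\}$. We use two standard facts.

- Tuples of the same type are mapped to each other by an automorphism. Equivalently, every embedding of a finite subalgebra into $\mathcal B$ extends to an automorphism. We refer to this as *homogeneity*.
- By quantifier elimination, the truth value at $u$ of a first-order formula with no constants other than $0,1$ can be computed in elementary time from the type of $u$.

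**Lemma 1.** *If $A$ is a finite subalgebra and $y\notin A$, then some automorphism fixes $A$ pointwise and moves $y$.*

*Proof.* Some atom $a$ of $A$ satisfies $0<ay<a$. Then $y$ and $y+a$, each taken together with the atoms of $A$, give tuples of the same type. ∎

### 2.2 Profiles

**Definition 2.** For an element $b$ of a finite subalgebra $A$, let $|b|_A$ be the number of atoms of $A$ below $b$. The *profile* of $u\in A^m$ in $A$ is the vector $(|u^\alpha|_A)_\alpha$. Its *truncation at $N$* replaces every entry above $N$ by $N$.

**Lemma 3.** *Let $u\in A^m$ and $\tilde u\in\tilde A^m$. There is an embedding $A\to\tilde A$ sending $u$ to $\tilde u$ iff the two tuples have the same type and the profile of $u$ is entrywise at most that of $\tilde u$.*

*Proof.* Such embeddings correspond to families of surjections, one for each $\alpha$, from the atoms of $\tilde A$ below $\tilde u^\alpha$ onto the atoms of $A$ below $u^\alpha$. ∎

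Dickson's lemma says that every infinite sequence $v_0,v_1,\dots$ in $\mathbb N^d$ has indices $i<j$ with $v_i\le v_j$. We also need its quantitative form; cf. [8, 12]. Let $\mathrm{Ack}$ be the Ackermann function.

**Theorem 4.** *There is a primitive recursive function $\rho$ with the following property. Let $L\ge\mathrm{Ack}(\rho(d+K))$ and $v_0,\dots,v_L\in\mathbb N^d$, where all entries of $v_i$ are at most $K^{i+1}$. Then $v_i\le v_j$ for some $i<j$.*

## 3 GS Programs

### 3.1 Formulas, Models, and Programs

At time $t\ge0$ the input is $x_t\in\mathcal B^r$ and the output is $y_t\in\mathcal B^s$. A function $F$ from input sequences to output sequences is *time-compatible* (TC) if $F(x)_t$ depends only on $x_0,\dots,x_t$.

We work with the collapsed form of GS from [2].

**Definition 5.** A *universal sentence* of lookback $k$ has the form $\forall t\ge k.\psi$. Here $\psi$ is a first-order formula over $\mathcal B$, possibly with constants from $\mathcal B$, whose free variables are values of the streams at times $0,\dots,k$ and $t-k,\dots,t$. An *existential sentence* is the negation of a universal one. A *GS formula* is a Boolean combination of universal sentences. A *model* of $\phi$ is a TC function $F$ such that $(x,F(x))$ satisfies $\phi$ for every input sequence $x$.

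Universal sentences include initial conditions and are closed under conjunction. In decision problems, a finite list of constants is presented by its type. A formula is *constant-free* if its only constants are $0$ and $1$.

**Definition 6.** Let $C$ be a finite subalgebra. A *program over $C$* of *width* $m$ consists of a tuple $z_{-1}\in C^m$ and a function $f:\mathcal B^{m+r}\to\mathcal B^{m+s}$ defined by a constant-free first-order formula. It computes the TC function $x\mapsto y$ given by
$$(z_t,y_t)=f(z_{t-1},x_t).$$
It is a program *for* $\phi$ if this function is a model of $\phi$.

A program is itself a universal sentence with the additional output streams $z$. We study two problems.

- **Implementability with given constants.** Given $\phi$ and a finite subalgebra $C$ containing its constants, does $\phi$ have a program over $C$?
- **Implementability.** Given $\phi$, does it have a program over some $C$?

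**Definition 7.** A TC function $F$ is *$C$-equivariant* if $F(\sigma x)=\sigma F(x)$ for every $x$ and every automorphism $\sigma$ fixing $C$ pointwise. It is *$C$-conservative* if every component of $F(x)_t$ lies in $\langle C,x_0,\dots,x_t\rangle$, for all $x$ and $t$.

### 3.2 Monitors and Positions

**Definition 8.** A *monitor* has finitely many states, each with a priority in $\mathbb N$, and a tuple $u$ of registers holding elements of $\mathcal B$. It starts in a given configuration $(q_{\rm in},u_{\rm in})$. On reading $(x_t,y_t)$, its state and the type of $(u,x_t,y_t)$ determine the next state, and determine which component of $(u,x_t,y_t)$ is stored in each register. It *accepts* if the largest priority seen infinitely often is even.

Every GS formula $\beta(U_1,\dots,U_n)$, where $\beta$ is a Boolean function and the $U_j$ are universal, has an equivalent monitor that is computable in elementary time. Its registers hold the constants, the first $k+1$ values of each stream, and the latest $k+1$ values. Unused registers hold $0$. Its state counts time up to $k+1$ and holds one bit for each $U_j$, which is $1$ until an instance of $U_j$ is violated. The priority is $0$ if $\beta$ is true on these bits, and $1$ otherwise. The bits eventually equal the truth values of the $U_j$, so the monitor is correct.

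A *position* is a triple $(q,u,A)$, where $(q,u)$ is a configuration of the monitor and $A$ is a finite subalgebra containing $u$. Its profile is that of $u$ in $A$. In one *round*, the environment picks $x\in\mathcal B^r$ and the system picks $y\in\langle A,x\rangle^s$. The monitor then reads $(x,y)$, and $A$ is replaced by $\langle A,x\rangle$. The system wins an infinite play if the monitor accepts. Thus the $C$-conservative models of $\phi$ are exactly the winning strategies from $(q_{\rm in},u_{\rm in},C)$.

Write $(q,u,A)\preceq(\tilde q,\tilde u,\tilde A)$ if $q=\tilde q$ and some embedding $A\to\tilde A$ sends $u$ to $\tilde u$. By Lemma 3 and Dickson's lemma, every infinite sequence of positions has $i<j$ with $p_i\preceq p_j$.

### 3.3 Equivalent Notions of Implementation

**Theorem 9.** *Let $\phi$ be a GS formula and $C$ a finite subalgebra containing its constants. The following are equivalent.*

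1. *$\phi$ has a program over $C$.*
2. *Some GS formula with constants in $C$, possibly with additional output streams, has exactly one model, and this model satisfies $\phi$.*
3. *$\phi$ has a $C$-equivariant model.*
4. *$\phi$ has a $C$-conservative model.*

*The program can be chosen to use only Boolean operations and tests for equality with $0$.*

The main implication is from 4 to 1. It adapts the self-covering trees of [3], in their parity version [4], with embeddings of finite algebras in place of inequalities between energy levels.

**Remark 10.** The proof shows that 1, 3 and 4 are equivalent for every monitor whose initial registers lie in $C$, whether or not it comes from a GS formula.

**Proposition 11.** *Given $\phi$ and $m$, it is decidable in elementary time whether $\phi$ has a program of width $m$. The same holds for programs over a given $C$. Hence both implementability problems are in $\Sigma^0_1$.*

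## 4 Deciding Implementability

### 4.1 Decision Methods

Fix a monitor and put $D=2^{r+s}$. For a set $W$ of positions, let $\mathrm{Pre}(W)$ be the set of positions at which the system can answer every input by moving into $W$. For $N\ge1$, call $W$ *$N$-simple* if it is upward closed under $\preceq$ and membership in it depends only on the state and on the profile truncated at $N$.

**Lemma 12.** *If $W$ is upward closed, then so is $\mathrm{Pre}(W)$. If $W$ is $N$-simple, then $\mathrm{Pre}(W)$ is $DN$-simple.*

Now let $\phi=S\vee G$, where $S$ is a positive Boolean combination of universal sentences and $G$ is a positive Boolean combination of existential sentences. Either may be the constant false. We say that $S$ *has failed* once it is false on the monitor's bits, and that $G$ *is achieved* once it is true on them. Both conditions persist. A play satisfies $\phi$ iff $S$ never fails or $G$ is eventually achieved.

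**Theorem 13.** *From such a formula $\phi$ and a finite subalgebra $C$ containing its constants, one can compute a number $L$, equal to $\mathrm{Ack}$ of a primitive recursive function of the instance, for which the following are equivalent.*

1. *$\phi$ has a program over $C$.*
2. *From $(q_{\rm in},u_{\rm in},C)$, the system can ensure that $S$ has not failed after $L$ rounds or that $G$ is achieved within $2L$ rounds.*

*Moreover, $G$ has a program over some finite subalgebra iff the system can achieve $G$ within $L$ rounds from $(q_{\rm in},u_{\rm in},C^*)$, where $C^*$ has $D^L$ atoms below each nonzero minterm of $u_{\rm in}$.*

The proof combines a backward and a forward search, as is usual for well-structured systems. Monotonicity alone would not suffice, since monotonic games are undecidable in general [1]. What helps here is that enlarging $A$ gives the environment no new moves.

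### 4.2 Reset Machines

A *reset machine* $M$ has finitely many locations, an initial location $\ell_{\rm in}$, and $d$ counters over $\mathbb N$. Its rules are triples $(\ell,\mathit{op},\tilde\ell)$, where $\mathit{op}$ is $\mathrm{inc}_i$, $\mathrm{dec}_i$ or $\mathrm{reset}_i$. A decrement is enabled only when the counter is positive. There are no zero tests. We use the following result of Schnoebelen [13]; cf. also [12].

**Theorem 14.** *For reset machines started with all counters zero, it is Ackermann-hard to decide whether there is an infinite run, and it is Ackermann-hard to decide whether a given location is reachable.*

The next lemma is a form of Mayr's theorem on structural termination [11]. The appendix repeats his budget argument, so that we have the exact form we need.

**Lemma 15.** *From a two-counter Minsky machine $P$ one can compute a reset machine $M_P$ with four counters and the following properties. If $P$ halts from zero counters, then for some $N$ the machine $M_P$ has a periodic infinite run from its initial location with counters $(N,0,0,0)$. Otherwise, $M_P$ has no infinite run from any counter values.*

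We now translate a reset machine $M$ into GS. There is one input stream $x$. The outputs are $c^1,\dots,c^d$, together with a few $\{0,1\}$-valued streams encoding a value $\ell_t$, which is either a location or a special symbol $\top$. For an operation on counter $i$, let $\theta_{\mathit{op}}$ be the conjunction of $c^j_t=c^j_{t-1}$ for all $j\ne i$ with
$$c^i_t=c^i_{t-1}\cup x_t\quad(\mathrm{inc}_i),\qquad c^i_t<c^i_{t-1}\quad(\mathrm{dec}_i),\qquad c^i_t=0\quad(\mathrm{reset}_i).$$
Define
$$\mathrm{legal}_0:=\quad \ell_0=\ell_{\rm in}\ \wedge\ c^1_0\cup\dots\cup c^d_0\ne1,$$
and for $t\ge1$,
$$\mathrm{legal}_t:=\ \Big[\ell_t=\top\wedge\Big(\ell_{t-1}=\top\vee\bigvee_i x_t\le c^i_{t-1}\Big)\Big]\ \vee\bigvee_{(\ell,\mathit{op},\tilde\ell)}\big[\ell_{t-1}=\ell\wedge\ell_t=\tilde\ell\wedge\theta_{\mathit{op}}\big].$$
The first disjunct releases the system when an input would add nothing to some counter. Put
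$$\phi_M:=\mathrm{legal}_0\wedge\forall t\ge1.\,\mathrm{legal}_t.$$

**Lemma 16.** *Let $C$ have $N+1$ atoms, and consider runs of $M$ from $\ell_{\rm in}$ with all counters equal to $N$.*

1. *For every finite or infinite run there is a $C$-conservative function that, on every input, is legal for as long as the run lasts. It follows the locations of the run, except that it may switch permanently to $\top$.*
2. *For every $C$-conservative function there is an input on which, for as long as the function is legal, it avoids $\top$ and the rules it applies form a run.*

**Corollary 17.** *If $C$ has $N+1$ atoms, then $\phi_M$ has a program over $C$ iff $M$ has an infinite run from $\ell_{\rm in}$ with all counters equal to $N$.*

*Proof.* Combine Lemma 16 with Theorem 9. ∎

### 4.3 Complexity

The class Ackermann consists of the problems decidable in time $\mathrm{Ack}(\rho(n))$ for some primitive recursive $\rho$. Completeness for it is under primitive recursive reductions [12]. The formulas of *shape* $\beta:\{0,1\}^n\to\{0,1\}$ are those of the form $\beta(U_1,\dots,U_n)$ with all $U_j$ universal. We order $\{0,1\}^n$ entrywise.

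**Theorem 18.** *Fix a nonconstant $\beta$, and consider GS formulas of shape $\beta$.*

1. *Implementability is $\Sigma^0_1$-complete if there are $b\ge c$ with $\beta(b)=1$ and $\beta(c)=0$. Otherwise it is Ackermann-complete.*
2. *Implementability with given constants is $\Sigma^0_1$-complete if there are $a\ge b\ge c$ with $\beta(b)=1$ and $\beta(a)=\beta(c)=0$. Otherwise it is Ackermann-complete.*

*The lower bounds hold for constant-free formulas without data quantifiers, and in item 2 they hold for $C=\{0,1\}$. For the shapes $U$ and $U\wedge E$, one input stream and lookback one suffice.*

**Corollary 19.** *Consider constant-free universal sentences. Among those that have a program over $\{0,1\}$, the least width of such a program has no primitive recursive bound in the length of the sentence. Among those that have any program, the least number of constants needed has no computable bound.*

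*Proof.* With a bound of the first kind, Proposition 11 would decide an Ackermann-hard problem in primitive recursive time. A bound of the second kind would leave finitely many algebras $C$ to try, up to automorphism. Each can be tested by item 2 of Theorem 18, which contradicts item 1. ∎

**Remark 20.** Satisfiability of universal sentences is decidable in elementary time [2]. The lower bounds for them therefore persist when the sentence is promised to be satisfiable.

**Remark 21.** The input stream is needed for undecidability. Without inputs, a $C$-conservative model is a single sequence inside $C$, so for a given $C$ the question is finite-state. If $C$ is not given, view it as the powerset of a finite set, the streams as time-dependent unary predicates, and the constants as time-independent ones. After quantifier elimination, the question becomes finite-domain satisfiability in one-variable first-order temporal logic over $\mathbb N$, which is decidable [9].

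### 4.4 Ordered Data

The simulation also applies to the synthesis problem of [6, 7]. A letter is now a label from a finite alphabet together with a rational datum. A *deterministic register automaton* over $(\mathbb Q,<)$ reads input and output letters alternately. Each transition depends on the state, the label, and the order between the datum and the registers, and it may store the datum in some registers. Acceptance is by parity. A *register transducer* reads input letters in the same way, and answers each with a label and the content of one of its own registers. All registers initially hold $0$. A transducer *realizes* an automaton if all its behaviors are accepted.

**Theorem 22.** *It is undecidable whether a deterministic register automaton over $(\mathbb Q,<)$ with eight registers is realized by some register transducer, when the number of registers of the transducer is not bounded in advance.*

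For input-driven automata this problem is in ExpTime [6]. If the system may output arbitrary rationals, the corresponding game is decidable as well [6, 10]. Unreliable counters were used earlier, in timed synthesis with no bound on the number of clocks, by Clemente, Lasota and Piórkowski [5].

## 5 Conclusion

A GS specification can be implemented inside GS exactly when it can be met using Boolean combinations of the inputs so far and finitely many constants. Satisfiability depends only on which minterms are nonzero, whereas implementability depends on how many known pieces each minterm has. For universal specifications with given constants, this counting is decidable and Ackermann-complete. Letting the implementation choose its constants, or adding one existential conjunct, makes it undecidable.

## Appendix: Proofs

### Proof of Theorem 9

*1 implies 2.* The equations of a program form a GS formula with exactly one model.

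*2 implies 3.* Let $F$ be the unique model, and let $\sigma$ fix $C$ pointwise. Then $x\mapsto\sigma F(\sigma^{-1}x)$ is also a model, so it equals $F$. Now discard the additional outputs.

*3 implies 4.* Suppose that $\sigma$ fixes $\langle C,x_0,\dots,x_t\rangle$ pointwise. Equivariance and time-compatibility give $\sigma F(x)_t=F(\sigma x)_t=F(x)_t$. Apply Lemma 1.

*4 implies 1.* Let $F$ be a $C$-conservative model. For a finite input sequence $h$, let $p_h=(q_h,u_h,A_h)$ be the position reached by playing $F$ on $h$, and let $a_h$ list the atoms of $A_h$. Choose a finite set $X_h\subset\mathcal B^r$ containing exactly one $\xi$ for each possible type of $(a_h,\xi)$. Form the finitely branching tree whose root is the empty sequence and in which the children of $h$ are the sequences $h\xi$ with $\xi\in X_h$. The priority of a node $h$ is that of $q_h$.

Cut each branch at its first node $h$ that has a proper prefix $g$ such that $p_g\preceq p_h$ and the largest priority on the path from $g$ to $h$ is even. Every infinite branch is cut. Indeed, it is an accepted play, so from some point on its largest priority is even and occurs infinitely often. Dickson's lemma, applied to these occurrences, supplies $g$ and $h$. By König's lemma the cut tree is finite. For each leaf $h$, fix such a prefix $g(h)$ and an embedding $e_h:A_{g(h)}\to A_h$ with $e_h(u_{g(h)})=u_h$.

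The program stores an inner node $h$, coded by zeros and ones, and the tuple $\iota(a_h)$ for an embedding $\iota:A_h\to\mathcal B$. The tuple is padded with zeros to a fixed length. The invariant is that the monitor, reading the actual inputs and outputs, is in configuration $(q_h,\iota(u_h))$. Initially $h$ is the root and $\iota$ is the inclusion of $C$.

Let $x$ be the next input. By homogeneity, $(\iota(a_h),x)$ has the type of $(a_h,\xi)$ for exactly one $\xi\in X_h$. So $\iota$ extends to an embedding $\kappa:A_{h\xi}\to\mathcal B$ with $\kappa(\xi)=x$. Let $y\in A_{h\xi}^s$ be the last output of $F$ on $h\xi$. The program outputs $\kappa(y)$. Since $\kappa$ preserves types, the monitor moves to $(q_{h\xi},\kappa(u_{h\xi}))$. If $h\xi$ is an inner node, the program stores $h\xi$ and $\kappa$. If it is a leaf, the program *jumps*: it stores $g(h\xi)$ and $\kappa\circ e_{h\xi}$. The invariant is preserved in both cases.

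The program finds $h$ and $\xi$ by finitely many zero tests. Once they are known, every value that it outputs or stores is a fixed Boolean term in $\iota(a_h)$ and $x$. On memory contents not of the described form, let it return zeros. This defines a program over $C$ of the required kind.

It remains to check acceptance. An execution gives an infinite walk in the cut tree, made of downward steps and jumps. The monitor passes through the states of the visited nodes, and a jump does not change the state. Let $v$ have the largest priority among the nodes visited infinitely often. Between two visits to $v$, the walk makes a jump from some leaf $h$ such that $v$ lies on the path from $g(h)$ to $h$. One such jump is made infinitely often. Between two uses of it the walk visits that whole path, because a subtree can be entered only through its root. Hence $v$ has the largest priority on that path, and this priority is even. ∎

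### Proof of Proposition 11

Up to an automorphism fixing the constants of $\phi$, a program of width $m$ is described by the type of $(u_{\rm in},z_{-1})$ and by the set of types that make up the graph of $f$. If $C$ is given, we let $z_{-1}$ range over $C^m$. There are elementarily many descriptions, and whether a set of types is the graph of a function is a first-order question.

To check one program, form a finite graph whose vertices are pairs of a monitor state and a type of $(u,z)$. Its edges are the changes that a single input can cause. By homogeneity, every edge leaving a vertex can be taken from every concrete configuration represented by that vertex. So the infinite paths from the initial vertex are exactly the traces of executions. The program is correct iff no reachable cycle has an odd largest priority. ∎

### Proof of Lemma 12

An upward closed set $W$ is invariant under automorphisms, and hence so is $\mathrm{Pre}(W)$. Given $p\preceq\tilde p$, we may therefore assume by homogeneity that $p=(q,u,A)$ and $\tilde p=(q,u,\tilde A)$ with $A\subseteq\tilde A$. Every answer available at $p$ is then available at $\tilde p$, where it leads to a position at least as large. So $\mathrm{Pre}(W)$ is upward closed.

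Now let $W$ be $N$-simple and $\tilde p=(q,u,\tilde A)\in\mathrm{Pre}(W)$. Merge atoms below the same minterm of $u$ to obtain $p=(q,u,A)$, whose profile is that of $\tilde p$ truncated at $DN$. By upward closure and Lemma 3, it suffices to prove $p\in\mathrm{Pre}(W)$.

Let $x$ be an input at $p$. We define an input $\tilde x$ at $\tilde p$, separately below each minterm $u^\alpha$. Match the atoms of $A$ below $u^\alpha$ injectively with atoms of $\tilde A$ below $u^\alpha$. Let each matched atom meet $\tilde x^\gamma$ exactly when its partner meets $x^\gamma$. This is possible because $\mathcal B$ is atomless. If unmatched atoms remain, then $A$ has $DN$ atoms below $u^\alpha$, so for some $\gamma$ at least $2^sN$ of them meet $x^\gamma$. Place all the unmatched atoms below $\tilde x^\gamma$ for this $\gamma$.

The profile of $(u,x)$ in $\langle A,x\rangle$ now equals that of $(u,\tilde x)$ in $\langle\tilde A,\tilde x\rangle$, except in entries where the former is at least $2^sN$ and the latter is larger.

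Let $\tilde y$ be an answer to $\tilde x$ that leads into $W$. Below each minterm of $(u,\tilde x)$, it divides the atoms into $2^s$ classes, one for each minterm of $\tilde y$. Where the two profiles differ, decrease the class sizes one unit at a time, always in a class of size greater than $N$, until their sum is the entry for $(u,x)$. Such a class always exists, since the sum exceeds $2^sN$ before each step. Choose $y\in\langle A,x\rangle^s$ with the resulting class sizes.

The profiles of $(u,x,y)$ and $(u,\tilde x,\tilde y)$ have the same truncation at $N$. In particular the types agree, so the monitor makes the same transition. The entries of the new register profiles are sums of corresponding entries of these two profiles, so they too agree after truncation at $N$. Hence $y$ leads into $W$. ∎

### Proof of Theorem 13

Number the pairs consisting of a state and a register type by $1,\dots,J$. Represent a position by its profile followed by $(j,J-j)$, where $j$ is the number of its pair. By Lemma 3, $\preceq$ becomes the entrywise order. Let $K$ be the maximum of $D$, $J$ and the number of atoms of $C$. Theorem 4 gives a number $L$ of the stated form with the following property.

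$(*)$ If $p_0,\dots,p_L$ are positions and the profile entries of each $p_i$ are at most $K^{i+1}$, then $p_i\preceq p_j$ for some $i<j$.

Let $R_0$ be the set of positions at which $G$ is achieved, and let $R_{n+1}=R_n\cup\mathrm{Pre}(R_n)$. The set $R_0$ is $1$-simple, so $R_n$ is $D^n$-simple by Lemma 12.

Suppose that $R_{n+1}\ne R_n$ for all $n\le L$. By truncating, we can choose $p_n\in R_{n+1}\setminus R_n$ with profile entries at most $D^{n+1}$. Then $(*)$ gives $i<j$ with $p_i\preceq p_j$, so $p_j\in R_{i+1}\subseteq R_j$, a contradiction. Therefore $R:=R_L$ satisfies $\mathrm{Pre}(R)\subseteq R$. From $R$, the system can achieve $G$ within $L$ rounds. From any other position, the environment can keep the play outside $R$ forever.

*1 implies 2.* By Theorem 9 the system has a winning strategy. Follow it for $L$ rounds. If $S$ has failed by then, the strategy must go on to achieve $G$ on all inputs. The current position is therefore in $R$, and $L$ more rounds suffice.

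*2 implies 1.* Let $\tau$ be a strategy as in item 2. Call a finite play $p_0,\dots,p_n$ following $\tau$ *bad* if it has no $i<j$ with $p_i\preceq p_j$. Each round multiplies the number of atoms by at most $2^r$, so bad plays have $n<L$ by $(*)$. Let $W$ be the upward closure of the set of last positions of bad plays. It contains the initial position.

Extend a bad play by one round of $\tau$. Either the result is bad, or its last position lies above an earlier one, which is itself the end of a bad play. In both cases the new position is in $W$. Since $\mathrm{Pre}(W)$ is upward closed, we get $W\subseteq\mathrm{Pre}(W)$.

Suppose that $S$ has failed at some $p\in W$. Take a bad play ending in $p_n\preceq p$. The two states agree, so $S$ has failed at $p_n$. As $n<L$, the strategy $\tau$ must achieve $G$ on every continuation of this play. So $p_n\in R$, and hence $p\in R$.

The system therefore wins by staying in $W$ as long as $S$ has not failed, and achieving $G$ if it does. Theorem 9 gives a program over $C$.

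For the last assertion, Theorem 9 shows that $G$ has a program iff $(q_{\rm in},u_{\rm in},A)\in R$ for some finite subalgebra $A$ containing $u_{\rm in}$. Since $R$ is $D^L$-simple, this holds iff it holds for $A=C^*$. ∎

### Proof of Lemma 15

The counters of $M_P$ are $\mathit{budget}$, $n_1$, $n_2$ and $\mathit{clock}$, in this order. A *move* from one counter to another is a decrement of the first followed by an increment of the second. The machine repeats three phases.

1. It resets $n_1$, $n_2$ and $\mathit{clock}$.
2. It simulates $P$ until the halting state, preceding each instruction by a move from $\mathit{budget}$ to $\mathit{clock}$. An increment of $n_i$ is a move from $\mathit{budget}$ to $n_i$. At a test of $n_i$, it either moves from $n_i$ to $\mathit{budget}$ and takes the decrement branch, or resets $n_i$ and takes the zero branch.
3. It makes any number of moves from the other counters to $\mathit{budget}$.

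If $P$ halts in $T$ steps, then from $(2T,0,0,0)$ the machine can simulate $P$ exactly and return to the same configuration.

Conversely, consider an infinite run. The sum of the counters, including a unit in the middle of a move, never increases, so it is eventually constant. From then on, only zero counters are reset. Phase 2 cannot last forever because $\mathit{clock}$ grows, and phase 3 cannot because $\mathit{budget}$ grows. So some complete pass through phases 1 and 2 takes place after the sum has stabilized. This pass is an exact halting computation of $P$ from zero counters. ∎

### Proof of Lemma 16

Write $A_t=\langle C,x_0,\dots,x_t\rangle$ and $w_t(i)=|c^i_t|_{A_t}$.

*Item 1.* Let $v_t$ be the counter values of the run. We maintain $w_t\ge v_t$. At time $0$, output $\ell_{\rm in}$ and let every $c^i_0$ be the same union of $N$ atoms of $C$.

At time $t\ge1$, if $x_t\le c^i_{t-1}$ for some $i$, switch permanently to $\top$. Otherwise apply the next rule of the run. Passing from $A_{t-1}$ to $A_t$ does not decrease the number of atoms below any element. For an increment, $c^i_{t-1}\cup x_t$ is a strictly larger element of $A_t$, so it has at least one more atom. For a decrement, we have $w_{t-1}(i)\ge v_{t-1}(i)\ge1$, and we remove exactly one atom of $A_t$. For a reset, output $0$. Each case is legal and preserves the invariant.

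*Item 2.* Give the input $x_0=0$, so that $A_0=C$. If $\mathrm{legal}_0$ fails, there is nothing to prove. Otherwise some atom $e_0$ of $C$ is disjoint from all the $c^i_0$. Choose nonzero elements $e_0>e_1>e_2>\cdots$ of $\mathcal B$, and give the inputs $x_t=e_{t-1}e_t'$. The atoms of $A_t$ are the other $N$ atoms of $C$, the elements $x_1,\dots,x_t$, and $e_t$.

By induction, as long as the function is legal, $\ell_t\ne\top$ and every $c^i_t$ is disjoint from $e_t$. Indeed, $x_t$ is nonzero and disjoint from every $c^i_{t-1}$, so the first disjunct of $\mathrm{legal}_t$ is false. Some rule is therefore applied, and $c^i_t\le c^i_{t-1}\cup x_t$.

The only atom that is split in passing from $A_{t-1}$ to $A_t$ is $e_{t-1}$. Hence $w_t(i)$ starts at a value at most $N$, grows by exactly one at $\mathrm{inc}_i$, drops by at least one at $\mathrm{dec}_i$, becomes zero at $\mathrm{reset}_i$, and is otherwise unchanged. Apply the same rules to counters starting at $N$. By induction these counters stay at least $w_t$, so every decrement is enabled. ∎

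### Proof of Theorem 18

*Upper bounds.* Membership in $\Sigma^0_1$ is Proposition 11.

Suppose that there is no triple as in item 2. Then $Z=\beta^{-1}(0)$ is the intersection of its downward closure ${\downarrow}Z$ and its upward closure ${\uparrow}Z$. So $\beta$ is the disjunction of the monotone condition "not in ${\downarrow}Z$" and the antitone condition "not in ${\uparrow}Z$". Every formula of shape $\beta$ therefore has the form $S\vee G$ of Theorem 13. If there is no pair as in item 1, then $\beta$ is antitone, and the formula has the form $G$.

In either case Theorem 13 reduces the problem to a game of at most $2L$ rounds. By homogeneity, it is enough to try in each round one input of each type over the atoms of the current algebra. Exhaustive search takes time elementary in $L$ and the size of the instance, which places the problem in Ackermann [12].

*The shape $U$.* By Corollary 17 with $N=0$ and Theorem 14, it is Ackermann-hard to decide whether $\phi_M$ has a program over $\{0,1\}$. A run of a reset machine remains a run when its initial counters are increased. So by Corollary 17 and Lemma 15, $\phi_{M_P}$ has a program over some $C$ iff $P$ halts.

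*The shape $U\wedge E$.* Let $\ell_*$ be the initial location of $M_P$. Define a machine $M_P^+$ that first resets all four counters, then increments $\mathit{budget}$ any number of times, and may then enter $\ell_*$ with one last such increment. By Lemma 15, $M_P^+$ has an infinite run from zero counters that visits $\ell_*$ iff $P$ halts. By Lemma 16 and Theorem 9, this holds iff
$$\phi_{M_P^+}\wedge\exists t\ge1.\ \ell_t\in\{\ell_*,\top\}$$
has a program over $\{0,1\}$.

*The shape $E$.* Let $M$ be a reset machine with a target location $\ell_{\rm fin}$. We may assume that it begins by resetting all counters, so that their initial values are irrelevant. Add a second input stream $o$, and consider
$$o_0\ne0\ \vee\ \exists t\ge0.\big[o_t=0\wedge\mathrm{legal}_t\wedge(o_{t+1}\ne0\vee\ell_t\in\{\ell_{\rm fin},\top\})\big].$$
After shifting $t$, this is an existential sentence of lookback two. We claim that, for every $C$, it has a $C$-conservative model iff $\ell_{\rm fin}$ is reachable.

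If $\ell_{\rm fin}$ is reachable, follow a run to it as in Lemma 16(1). When $o_0=0$, the first $t$ with $o_{t+1}\ne0$ or $\ell_t\in\{\ell_{\rm fin},\top\}$ is a witness.

Conversely, take a $C$-conservative model. Supply $o_t=0$ if all times before $t$ were legal, and $o_t=1$ otherwise. This leaves a $C$-conservative function of $x$ alone, to which we give the input from Lemma 16(2). Since $o_0=0$, there is a witness $t$. All times up to and including $t$ are legal, so $o_{t+1}=0$ and $\ell_t\ne\top$. Hence a run reaches $\ell_{\rm fin}$. By Theorems 9 and 14, both problems are Ackermann-hard for this shape.

*Arbitrary shapes.* Let $a\ge b\ge c$, and let $V_1,V_2$ be universal sentences such that $V_1$ implies $V_2$. Put
$$U_j=\begin{cases}\text{false}&a_j=0,\\ V_1&a_j=1,\ b_j=0,\\ V_2&b_j=1,\ c_j=0,\\ \text{true}&c_j=1.\end{cases}$$
The vector of truth values of the $U_j$ is $a$ when $V_1$ holds, $b$ when only $V_2$ holds, and $c$ when neither holds.

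For a triple as in item 2, the choice $V_2=U$ and $V_1=U\wedge\neg E$ makes $\beta(U_1,\dots,U_n)$ equivalent to $U\wedge E$. For a pair $b\ge c$ on which $\beta$ takes different values, put $a=b$. The formula is then equivalent to $V_2$ if $\beta(b)=1$, and to $\neg V_2$ if $\beta(b)=0$. Every nonconstant $\beta$ has such a pair. All the lower bounds therefore follow from the three shapes above. ∎

### Proof of Theorem 22

We use the machine $M_P^+$ from the previous proof. The automaton has registers $a_i,b_i$ for $1\le i\le4$. Each output label announces the rule to be executed in the next round. The finite control checks that these rules form a path from the initial location, and enters a rejecting sink otherwise. A rule is executed as follows.

- For $\mathrm{reset}_i$, the input datum is stored in both $a_i$ and $b_i$.
- For $\mathrm{inc}_i$, the input datum is stored in $b_i$ if it is greater than $b_i$. Otherwise the automaton enters an accepting sink.
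- For $\mathrm{dec}_i$, the output datum is stored in $a_i$ if it lies in $(a_i,b_i]$. Otherwise the automaton enters the rejecting sink.

A word that reaches neither sink is accepted iff the path visits $\ell_*$.

Suppose that $P$ halts. Then $M_P^+$ has an ultimately periodic run through $\ell_*$ with bounded counters. A transducer announces this run and keeps a queue for each counter. It appends the input at an increment, outputs and removes the oldest entry at a decrement, and empties the queue at a reset. Unless the accepting sink has been reached, queue $i$ is strictly increasing, lies in $(a_i,b_i]$, and has length equal to counter $i$. So every behavior is accepted. The queues are bounded, so finitely many registers and states suffice.

Conversely, suppose that a transducer realizes the automaton. In round $t$, give it the datum $i+t/(t+1)$ if the rule being executed is $\mathrm{inc}_i$ or $\mathrm{reset}_i$, and the datum $0$ otherwise. No rule is executed in round $0$. After the initial resets, $a_i$ and $b_i$ lie in $(i,i+1)$, and $b_i$ is the latest and largest input in this interval. So the accepting sink is never reached, and the announced rules form an infinite path through $\ell_*$.

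Every output datum is $0$ or an input received so far. Hence the number of inputs received so far that lie in $(a_i,b_i]$ becomes zero at $\mathrm{reset}_i$, grows by exactly one at $\mathrm{inc}_i$, drops by at least one at $\mathrm{dec}_i$, and is otherwise unchanged. As in Lemma 16(2), the path is a run of $M_P^+$. Therefore $P$ halts. ∎
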